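\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\mc}{\mathcal}
\newcommand{\de}{d_{\mathsf{e}}}
\newcommand{\dd}{d_{\mathsf{d}}}
\newcommand{\De}{\mathbb{D}_{\mathsf{e}}}
\newcommand{\Dd}{\mathbb{D}_{\mathsf{d}}}
\newcommand{\Dent}{D_{\mathsf{d}}^{\mathsf{ent}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Entanglement-Assisted\\ Point-to-Point Strategic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study joint source-channel coding between an encoder and a decoder that have different distortion functions and share EPR pairs. The source is i.i.d., the channel is memoryless, and both are classical with finite alphabets. First, we show that one-way transmission can replace any mediator whose mutual information does not exceed the capacity. The simulation concerns the joint distribution averaged over the block, and it withstands arbitrary deviations by either player. For a fixed accuracy, it uses $O(\log n)$ pairs at block length $n$. Second, we deduce single-letter solutions of this assisted model for decoder commitment, i.e.\ the mismatched distortion-rate problem, and for the limit set of $\varepsilon$-Nash equilibrium distortions. Third, we show that the gain from entanglement is unbounded. In some games with source alphabet $\mc{U}$, four noiseless bits per symbol give vanishing distortion, whereas one-way transmission with correlated classical keys and at most $\frac13\log n$ pairs needs $\Omega(\log|\mc{U}|)$ bits per symbol to reach distortion $\frac12$. Over every channel of positive capacity, there is also a game in which entanglement outperforms unlimited classical feedback.
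\end{abstract}

\section{Introduction}

A sender whose interests differ from those of the receiver has no reason to follow an efficient code. Crawford and Sobel \cite{CS82} described the equilibria of such a conflict, and Kamenica and Gentzkow \cite{KG11} the value of commitment for the sender. Le Treust and Tomala \cite{LT20} placed the conflict in Shannon's point-to-point model and distinguished four scenarios: cooperation, encoder commitment, decoder commitment and no commitment. In the first two, the encoder is bound by the code, and the channel enters through one information constraint \cite{LT19}. In the last two, the encoder may send any channel input it likes, so its incentives depend on the geometry of the whole codebook.

Over a noiseless link, decoder commitment is the mismatched rate-distortion problem of Lapidoth \cite{Lap97}. Structured codebooks can improve on independent codewords \cite{Lap97}, \cite{KS24}, and a converse bound is given in \cite{LT24}. Single-letter characterizations are proposed in \cite{LT20} and, for noiseless links, in \cite{LT25}. We use neither of them. Remark \ref{rem:capacity} below shows that, over noisy channels, the classical solution is not a function of the capacity.

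\begin{figure}[!ht]
\[
\PP_U\xrightarrow{\;U^n\;}\underbrace{\boxed{\;\sigma\;}\xrightarrow{\;X^n\;}\mc{T}_{Y|X}\xrightarrow{\;Y^n\;}\boxed{\;\tau\;}}_{\ell\text{ EPR pairs shared by }\sigma\text{ and }\tau}\xrightarrow{\;V^n\;}
\]
\caption{The source, the channel and the outputs are classical. The encoder minimizes $\de(u,v)$ and the decoder minimizes $\dd(u,v)$.}
\label{fig:model}
\end{figure}

Shared entanglement does not increase the capacity of a classical memoryless channel, and the reverse Shannon theorem, which assumes an honest encoder, needs only common randomness \cite{BSST02}. Entanglement is known to help for zero-error transmission \cite{CLMW10} and for channels with causal state information \cite{YJ26}. The communication cost of incentives has been studied for one-shot mechanisms with payments \cite{FS09}, \cite{RZ21}.

Two works are closest to ours. Rubinstein and Zhou \cite{RZ23} implement an auction with $B$ possible allocations using $O(\log B)$ qubits on average. The buyer sends a quantum state, and the seller occasionally asks for its description, checks it, and imposes an exponentially large fine if the check fails. They also give an auction in which one EPR pair is useful. Bartusek, Khurana and Srinivasan \cite{BKS23} securely implement efficient randomized maps with EPR pairs and one classical message, under a computational hardness assumption. We borrow the rare audit from the first work, and the checked measurement in the Hadamard basis from the second. Our scheme has no payment, no message from the decoder and no computational assumption, and it operates at the mutual information rate. Its guarantee is weaker than cryptographic security, since it concerns only the distribution averaged over the block.

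In this paper, we solve the decoder commitment problem and the $\varepsilon$-equilibrium problem of \cite{LT20} when the players share EPR pairs, for all finite alphabets, distortion functions and memoryless channels. In both cases the answer is the constraint $I(U;V)\leq C$ together with the linear incentive constraints that arise when communication is free \cite{JS07}, \cite{RSV13}. We then construct games showing that classical keys and feedback cannot replace the pairs, and that the order $\log n$ cannot be reduced.

\section{System model}

The sets $\mc{U}$, $\mc{X}$, $\mc{Y}$, $\mc{V}$ are finite, $\Delta(\cdot)$ is the probability simplex, $[k]=\{1,\ldots,k\}$, and $\log$ has base two. The source is i.i.d.\ with distribution $\PP_U$, which has full support without loss of generality. The channel $\mc{T}_{Y|X}$ is memoryless with capacity $C=\max_{\PP_X}I(X;Y)$. Before the source is drawn, the players receive $\ell\geq0$ perfect EPR pairs, see Fig.~\ref{fig:model}. A \emph{measurement} is a finite family of positive semidefinite $2^\ell\times2^\ell$ matrices whose sum is the identity $\mathbb{I}$. We write $A\preceq B$ when $B-A$ is positive semidefinite.

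\begin{definition}\label{def:strategies}
An encoding strategy assigns a measurement $(\sigma(x^n|u^n))_{x^n}$ to each $u^n$. A decoding strategy assigns a measurement $(\tau(v^n|y^n))_{v^n}$ to each $y^n$. They induce the distribution
\begin{align}
\PP^{\sigma,\tau}(u^n,x^n,y^n,v^n)=\PP_U^{\otimes n}(u^n)\,\mc{T}^{\otimes n}(y^n|x^n)\;2^{-\ell}\tr\big[\sigma(x^n|u^n)\,\tau(v^n|y^n)\big].\label{eq:born}
\end{align}
\end{definition}

Equation \eqref{eq:born} is Born's rule when the encoder measures its halves of the pairs with the transposed matrices. It is the only fact of quantum theory that we need. For $\ell=0$, the matrices are probabilities and the model is that of \cite{LT20}.

\begin{definition}
Let $T$ be uniform on $[n]$ and independent of the other variables, and let $\QQ^{\sigma,\tau}$ be the distribution of $(U_T,V_T)$. For $\de,\dd:\mc{U}\times\mc{V}\to\mathbb{R}$, the long-run distortions are
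\begin{align}
\de^{\,n}(\sigma,\tau)=\E_{\QQ^{\sigma,\tau}}[\de],\qquad \dd^{\,n}(\sigma,\tau)=\E_{\QQ^{\sigma,\tau}}[\dd].
\end{align}
A strategy is an $\varepsilon$-best response if it minimizes the distortion of its player up to $\varepsilon$, among all the strategies of Definition \ref{def:strategies}. The set of exact best responses to $\tau$ is $\mathsf{BR}_{\mathsf{e}}(\tau)$.
\end{definition}

\section{Simulation of a mediator}

Consider a mediator who collects reports from the encoder, requires their empirical distribution to be $\PP_U$, and passes them to the decoder through a kernel $\QQ_{V|U}$. The encoder can only misreport within the quota, and the decoder can only process what it receives.

\begin{definition}\label{def:deviations}
Let $\Q_1=\{\QQ=\PP_U\QQ_{V|U}\text{ s.t. }I(U;V)\leq C\}$. Let $\mathbb{M}$ be the set of $\mu\in\Delta(\mc{U}\times\mc{U})$ whose two marginals are $\PP_U$. For $\mu\in\mathbb{M}$ and $\kappa:\mc{V}\to\Delta(\mc{V})$, we put
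\begin{align}
(\mu\QQ)(u,v)=\sum_{u'}\mu(u,u')\QQ(v|u'),\qquad(\QQ\kappa)(u,v)=\sum_{v'}\QQ(u,v')\kappa(v|v').
\end{align}
The deviation sets are the polytopes $\De(\QQ)=\{\mu\QQ\}_{\mu}$ and $\Dd(\QQ)=\{\QQ\kappa\}_{\kappa}$. We write $\dist$ for the $L^1$ distance to a set.
\end{definition}

\begin{theorem}[Simulation of a mediator]\label{theo:simulation}
1. For all $n$, $\ell$, $\sigma$, $\tau$, we have $\QQ^{\sigma,\tau}\in\Q_1$. Each element of $\De(\QQ^{\sigma,\tau})$ equals $\QQ^{\sigma',\tau}$ for some $\sigma'$, and each element of $\Dd(\QQ^{\sigma,\tau})$ equals $\QQ^{\sigma,\tau'}$ for some $\tau'$.

2. For all $\QQ\in\Q_1$ and $\delta>0$, there exist $c$ and $\bar n$ such that, for all $n\geq\bar n$ and $\ell\geq c\log n$, some pair $(\sigma^\star,\tau^\star)$ satisfies
\begin{align}
\|\QQ^{\sigma^\star,\tau^\star}-\QQ\|_1&\leq\delta,\label{eq:honest}\\
\forall\sigma,\qquad\dist\big(\QQ^{\sigma,\tau^\star},\De(\QQ)\big)&\leq\delta,\label{eq:encoder}\\
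\forall\tau,\qquad\dist\big(\QQ^{\sigma^\star,\tau},\Dd(\QQ)\big)&\leq\delta.\label{eq:decoder}
\end{align}
\end{theorem}

Part 1 is proved in App.~\ref{app:prelim} by standard arguments, and says that no code can remove the deviations of Definition \ref{def:deviations}. Part 2 is the main result, and is proved in App.~\ref{app:ach}. It says that a single code, which does not depend on $(\de,\dd)$, removes all the others.

The idea is as follows. On each sub-block, the players have several source codebooks, and the index of the codebook is kept in superposition. With small probability, the encoder's measurement returns an \emph{audit}. The decoder then holds a quantum fingerprint \cite{BCWW01} of the codewords that the encoder would have sent under all the codebooks, and the encoder must name a source block that explains this fingerprint. The average state of the decoder does not depend on the encoder's measurement, just as posterior beliefs must average to the prior. This forces the audited sub-blocks to be representative of the others, although the decoder never chooses them.

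\begin{remark}
Entanglement is useless in the first two scenarios of \cite{LT20}. For cooperation, this follows from $\QQ^{\sigma,\tau}\in\Q_1$. For encoder commitment, the classical limit value is the infimum, over finite $W$ with $I(U;W)\leq C$, of $\E[\de]$ under the single-letter decoder best response that is worst for the encoder \cite[Theorem 3.1]{LT19}. Given $\sigma$, take a best response $\tau$ and put $W=V_T$. By part 1, every single-letter best response to $W$ is realized by some $\tau'$, which is again a best response to $\sigma$. Thus the encoder cannot beat the classical value, and it approaches this value by ignoring the pairs.
\end{remark}

\section{Mechanism design: decoder commitment}

The decoder now announces $\tau$, and the encoder replies optimally. As in \cite{LT20}, ties are broken against the decoder.

\begin{definition}
The decoder value with $n$ symbols and $\ell$ pairs is
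\begin{align}
D_{\mathsf{d}}^{n,\ell}=\inf_{\tau}\max_{\sigma\in\mathsf{BR}_{\mathsf{e}}(\tau)}\dd^{\,n}(\sigma,\tau).
\end{align}
\end{definition}

\begin{definition}\label{def:truthful}
A distribution $\QQ$ is \emph{$\varepsilon$-truthful} if $\E_{\QQ}[\de]\leq\E_{\mu\QQ}[\de]+\varepsilon$ for all $\mu\in\mathbb{M}$, and \emph{truthful} if this holds with $\varepsilon=0$. We write $u\sim u'$ when $\de(u,v)-\de(u',v)$ does not depend on $v$. We define
\begin{align}
\Dent=\min\Big\{\E_{\QQ}[\dd]\;\text{ s.t. }\;\QQ\in\Q_1,\;\;\QQ\text{ is truthful},\;\;\QQ(\cdot|u)=\QQ(\cdot|u')\text{ if }u\sim u'\Big\}.\label{eq:solution}
\end{align}
\end{definition}

Truthfulness is the cyclical monotonicity condition of Rochet \cite{Roc87}, in the form used in \cite{RSV13}. The last constraint in \eqref{eq:solution} comes from the tie-breaking rule, and is void when no two symbols are equivalent.

\begin{theorem}[Decoder commitment]\label{theo:commitment}
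\begin{align}
\forall n\geq1,\;\forall\ell\geq0,\qquad&D_{\mathsf{d}}^{n,\ell}\geq\Dent,\label{eq:converseMD}\\
\forall\varepsilon>0,\;\exists c,\bar n,\;\forall n\geq\bar n,\;\forall\ell\geq c\log n,\qquad&D_{\mathsf{d}}^{n,\ell}\leq\Dent+\varepsilon.\label{eq:achievabilityMD}
\end{align}
\end{theorem}

The proof is in App.~\ref{app:games}. The program \eqref{eq:solution} is convex and has no auxiliary random variable. It is Shannon's distortion-rate program with finitely many additional linear constraints. In particular, the channel matters only through its capacity.

\section{Cheap talk game: no commitment}

\begin{definition}
An $\varepsilon$-Nash equilibrium is a pair of strategies that are $\varepsilon$-best responses to each other. The set of the distortion pairs of these equilibria is $\mathsf{NE}^{n,\ell}_{\varepsilon}$.
\end{definition}

\begin{definition}
A distribution $\QQ$ is \emph{$\varepsilon$-obedient} if $\E_{\QQ}[\dd]\leq\E_{\QQ\kappa}[\dd]+\varepsilon$ for all $\kappa$, and \emph{obedient} if this holds with $\varepsilon=0$. We define
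\begin{align}
\mc{E}^{\varepsilon}=\Big\{\big(\E_{\QQ}[\de],\E_{\QQ}[\dd]\big)\;\text{ s.t. }\;\QQ\in\Q_1\text{ is $\varepsilon$-truthful and $\varepsilon$-obedient}\Big\},\qquad\mc{E}=\mc{E}^0.
\end{align}
\end{definition}

\begin{theorem}[Approximate equilibrium distortions]\label{theo:nash}
Let $d_{\mathsf{H}}$ be the Hausdorff distance, and let $\ell_n/\log n\to+\infty$. Then
\begin{align}
\forall\varepsilon\geq0,\;\forall n\geq1,\;\forall\ell\geq0,\qquad&\mathsf{NE}^{n,\ell}_{\varepsilon}\subset\mc{E}^{\varepsilon},\label{eq:converseNE}\\
\lim_{\varepsilon\downarrow0}\;\limsup_{n\to+\infty}\;&d_{\mathsf{H}}\big(\mathsf{NE}^{n,\ell_n}_{\varepsilon},\mc{E}\big)=0.\label{eq:limitNE}
\end{align}
\end{theorem}

The proof is in App.~\ref{app:games}. The limits are taken in the order of \cite[Theorem 4]{LT20}. We do not characterize the limit set of exact equilibria.

\section{Classical resources: the need for entanglement}

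\begin{definition}
The players have \emph{keys} if each of them privately observes one of two finite random variables, which have an arbitrary joint distribution and are independent of the source, the channel noise and the pairs. They have \emph{feedback} if, before each channel use, the decoder sends to the encoder a noiseless message from an arbitrary finite set. This message is a random function of the decoder's past, and is specified by $\tau$.
\end{definition}

\begin{theorem}[Unbounded gain]\label{theo:gap}
Let $p\geq13$ be prime. Each game below has distortions in $[0,1]$ and satisfies, for every channel,
\begin{align}
\Dent\leq1-\min\Big(1,\frac{C}{\log p}\Big).\label{eq:gapEnt}
\end{align}
The decoder distortion of some pair in $\mc{E}$ satisfies the same bound.

1. For every large enough $J$, there is a game with $|\mc{U}|=J$ and the following property. For every channel, with keys and $\ell\leq\frac13\log n$ pairs, every $\tau$ and every $\varepsilon$-best response $\sigma$ satisfy
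\begin{align}
\dd^{\,n}(\sigma,\tau)\geq1-\frac4p-\frac{6(1+\ln|\mc{X}|)}{\ln J}-2\varepsilon-\delta_n,\label{eq:gapOne}
\end{align}
where $\delta_n$ depends only on $n$ and tends to zero.

2. For every $\beta>0$, there is a game with the following property. For every channel and every $n$, with keys, feedback and $\ell=0$, every $\tau$ and every $\varepsilon$-best response $\sigma$ satisfy
\begin{align}
\dd^{\,n}(\sigma,\tau)\geq1-\frac4p-\frac{2(1+\ln|\mc{X}|)}{\beta}-2\varepsilon.\label{eq:gapTwo}
\end{align}
\end{theorem}

The proof is in App.~\ref{app:gap}. The lower bounds use only the encoder's incentives, so they apply with or without decoder commitment. For $p=13$, a noiseless link of four bits gives $\Dent=0$, whereas under part 1 a limit distortion of $\frac12$ requires $\ln|\mc{X}|\geq\frac1{32}\ln|\mc{U}|-1$. Up to a constant factor, this is the cost of sending the source uncompressed.

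Now fix any channel with $C>0$, and take $p$ large, then $J$ or $\beta$ large. The decoder's limit payoff $1-\dd$ is at least $C/\log p$ with entanglement, and at most $5/p$ with the resources of Theorem \ref{theo:gap}. The ratio is unbounded. In particular, over every such channel, Theorems \ref{theo:commitment} and \ref{theo:nash} fail for some game with $o(\log n)$ pairs.

\begin{remark}\label{rem:capacity}
Take the game of part 1, and use the kernel $\QQ_{V|U}$ of App.~\ref{app:gap} as the channel. Its capacity is at most $\log p$. If the decoder outputs $V^n=Y^n$, the unique best response is $X^n=U^n$. This is an exact equilibrium with $\ell=0$ and $\dd^{\,n}=0$. For a $p$-ary erasure channel of the same capacity and $J$ large, \eqref{eq:gapOne} keeps the limit distortion above $1-5/p$. Hence the unassisted characterizations of \cite[Theorems 3 and 4]{LT20}, which depend on the channel only through $C$, cannot hold for all channels.
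\end{remark}

\appendices

\section{Preliminary results}\label{app:prelim}

\begin{IEEEproof}[Proof of Theorem \ref{theo:simulation}, part 1]
The capacity-achieving output distribution $\PP_Y^\star$ satisfies $D(\mc{T}(\cdot|x)\|\PP_Y^\star)\leq C$ for all $x$ \cite{CK11}. Let $\widetilde{\PP}$ be obtained from \eqref{eq:born} by replacing $\mc{T}^{\otimes n}(y^n|x^n)$ with $\PP_Y^{\star\otimes n}(y^n)$. Summing over $x^n$ shows that $U^n$ and $V^n$ are independent under $\widetilde{\PP}$. Since the source is i.i.d., the data processing inequality gives
\begin{align}
nI(U_T;V_T)\leq I(U^n;V^n)\leq D(\PP^{\sigma,\tau}\|\widetilde{\PP})=\E\bigg[\log\frac{\mc{T}^{\otimes n}(Y^n|X^n)}{\PP_Y^{\star\otimes n}(Y^n)}\bigg]\leq nC.
\end{align}
To obtain $\mu\QQ^{\sigma,\tau}$, the encoder passes each symbol through the kernel $\mu(u,u')/\PP_U(u)$ and applies $\sigma$ to the result $U'^n$. Indeed, $U'^n$ is i.i.d.\ according to $\PP_U$, and $U_t-U'_t-V_t$ is a Markov chain. To obtain $\QQ^{\sigma,\tau}\kappa$, the decoder passes each output of $\tau$ through $\kappa$.
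\end{IEEEproof}

The next lemma combines type covering \cite{CK11} with Newman's reduction of common randomness \cite{New91}.

\begin{lemma}[Covering with few seeds]\label{lemma:covering}
Let $\QQ^k$ be a joint type of length $k$ on $\mc{U}\times\mc{V}$, with mutual information $I_k$, and let $\mc{U}_k\subset\mc{U}^k$ be the type class of $\QQ^k_U$. If $k$ is large enough in terms of $|\mc{U}|$ and $|\mc{V}|$, there exist a set $\mc{M}$ with $\log|\mc{M}|\leq kI_k+O(\log k)$ and maps
\begin{align*}
\mathsf{m}:[k^2]\times\mc{U}_k\to\mc{M},\qquad\mathsf{v}=(\mathsf{v}_1,\ldots,\mathsf{v}_k):[k^2]\times\mc{M}\to\mc{V}^k,
\end{align*}
with the following property. For $S$ uniform on $[k^2]$, the distribution $w_t(\tilde u)\in\Delta(\mc{V})$ of $\mathsf{v}_t(S,\mathsf{m}(S,\tilde u))$ satisfies
\begin{align}
\|w_t(\tilde u)-\QQ^k(\cdot|\tilde u_t)\|_1\leq|\mc{V}|\,k^{-1/4},\qquad\forall\tilde u\in\mc{U}_k,\;\forall t\in[k].\label{eq:seeds}
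\end{align}
\end{lemma}

\begin{IEEEproof}
A uniform sequence of type $\QQ^k_V$ has joint type $\QQ^k$ with a given $\tilde u\in\mc{U}_k$ with probability at least $(k+1)^{-|\mc{U}||\mc{V}|}2^{-kI_k}$. By the union bound, some set $\mc{M}\subset\mc{V}^k$ of at most $\lceil(k+1)^{|\mc{U}||\mc{V}|}2^{kI_k}(1+k\ln|\mc{U}|)\rceil$ sequences contains, for each $\tilde u$, a sequence $\varphi(\tilde u)$ with this joint type.

For any permutation $\pi$ of the coordinates, $\pi^{-1}\varphi(\pi\tilde u)$ has joint type $\QQ^k$ with $\tilde u$. When $\pi$ is uniform, its distribution is invariant under the permutations that fix $\tilde u$. Its $t$-th symbol therefore has distribution $\QQ^k(\cdot|\tilde u_t)$. Draw $\pi_1,\ldots,\pi_{k^2}$ independently, and put $\mathsf{m}(s,\tilde u)=\varphi(\pi_s\tilde u)$ and $\mathsf{v}(s,m)=\pi_s^{-1}m$. By Hoeffding's inequality, \eqref{eq:seeds} fails with probability at most $2k|\mc{V}||\mc{U}|^k\exp(-2k^{3/2})<1$.
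\end{IEEEproof}

\begin{lemma}\label{lemma:matrix}
Let $\Theta$ be finite, $\gamma:\Theta\to[-2q,2q]$, $\lambda>0$, and let $G$ be the diagonal matrix with entries $e^{\lambda\gamma(\theta)}$. Let $\psi\in\mathbb{R}^\Theta$ be a unit vector, and $\bar\gamma=\sum_\theta\psi(\theta)^2\gamma(\theta)$. Then
\begin{align}
e^{\lambda\bar\gamma}\,\psi\psi^{\top}\preceq e^{2\lambda^2q^2}G.
\end{align}
If $\sum_\theta\gamma(\theta)=0$, then $|\Theta|^{-1}\tr G\leq e^{2\lambda^2q^2}$.
\end{lemma}

\begin{IEEEproof}
The Cauchy--Schwarz inequality gives $\psi\psi^\top\preceq(\psi^\top G^{-1}\psi)\,G$. Hoeffding's lemma for the distribution $\psi(\theta)^2$ gives $\psi^\top G^{-1}\psi\leq e^{-\lambda\bar\gamma+2\lambda^2q^2}$. The bound on the trace is Hoeffding's lemma for the uniform distribution.
\end{IEEEproof}

\section{Achievability proof of Theorem \ref{theo:simulation}}\label{app:ach}

If $C=0$, then $\QQ$ is a product distribution. It suffices that the encoder sends a constant and that the decoder draws $V^n$ i.i.d.\ from $\QQ_V$. If $C>0$, we may replace $\QQ$ by $(1-\alpha)\QQ+\alpha\,\PP_U\otimes\QQ_V$ with $\alpha>0$ small, which moves $\QQ$, $\mu\QQ$ and $\QQ\kappa$ by at most $2\alpha$. Thus we assume that $I_{\QQ}(U;V)<C$.

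It is enough to treat one value $\ell\leq c\log n$. Indeed, when one player ignores some pairs, the matrices of the other player can be replaced by their normalized partial traces over these pairs, without changing \eqref{eq:born}.

\subsection{Coding scheme}

Fix a power of two $q$ such that
\begin{align}
q\geq2|\mc{V}|,\qquad q\geq7/\delta,\qquad I_{\QQ}(U;V)+\frac2q\log|\mc{U}|<C.\label{eq:q}
\end{align}
Let $k$ be the largest power of two not exceeding $n/q^4$, and $L=\lfloor n/k\rfloor$, so that $q^4\leq L<2q^4$. We cut $[n]$ into $L$ blocks of length $k$ and a remainder of length less than $n/q^4$. We apply Lemma \ref{lemma:covering} to joint types $\QQ^k\to\QQ$. Below, $o(1)$ refers to $n\to+\infty$ with $q$ fixed, and is uniform over the strategies.

Let $\mc{A}\supset\mc{V}$ have $q$ elements, and let $\Theta=[k^2]\times[k]\times\mc{A}$. Its cardinality is a power of two, so we identify $\Theta$ with $\{0,1\}^r$. Each block uses $r$ pairs, i.e.\ matrices indexed by $\Theta$. The total is $\ell=Lr\leq8q^4\log n$.

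A \emph{label} $\omega$ is either a \emph{regular} label $(s,m)\in[k^2]\times\mc{M}$ or an \emph{audit} label $\tilde u\in\mc{U}_k$. Its \emph{cell} $\Theta_\omega\subset\Theta$ is
\begin{align}
\Theta_{(s,m)}&=\big\{(s,t,a)\text{ s.t. }t\in[k],\;a\neq\mathsf{v}_t(s,m)\big\},\\
\Theta_{\tilde u}&=\big\{(s,t,a)\text{ s.t. }s\in[k^2],\;t\in[k],\;a=\mathsf{v}_t(s,\mathsf{m}(s,\tilde u))\big\}.
\end{align}
For $b\in\{0,1\}^r$, we define a unit vector and its projector by
\begin{align}
\psi_{\omega,b}(\theta)=\frac{(-1)^{b\cdot\theta}}{\sqrt{|\Theta_\omega|}}\text{ for }\theta\in\Theta_\omega,\qquad\psi_{\omega,b}(\theta)=0\text{ otherwise},\qquad\Psi_{\omega,b}=\psi_{\omega,b}\psi_{\omega,b}^\top.
\end{align}
By orthogonality of the characters, $\frac{|\Theta_\omega|}{|\Theta|}\sum_b\Psi_{\omega,b}$ is the diagonal projector on $\Theta_\omega$. For each $\tilde u$, the cells of the labels in
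$\Omega(\tilde u)=\{\tilde u\}\cup\{(s,\mathsf{m}(s,\tilde u))\}_{s\in[k^2]}$
form a partition of $\Theta$. Hence
\begin{align}
\bigg(\frac{|\Theta_\omega|}{|\Theta|}\,\Psi_{\omega,b}\bigg)_{\omega\in\Omega(\tilde u),\;b\in\{0,1\}^r}\label{eq:measurement}
\end{align}
is a measurement.

A list $z=(\omega_j,b_j)_{j\in[L]}$ is \emph{admissible} if it has at most $2L/q$ audit labels. There are at most $\big(2k^2|\mc{M}||\Theta|\big)^L|\mc{U}|^{2kL/q}$ admissible lists. By \eqref{eq:q}, their rate stays below $C$ by a positive margin, so they can be sent with a classical channel code whose maximal error probability is $o(1)$. We put $\Psi_z=\bigotimes_j\Psi_{\omega_j,b_j}$.

\begin{itemize}
\item On each block, the encoder $\sigma^\star$ replaces the source sequence by a nearest $\tilde u\in\mc{U}_k$ in Hamming distance, and performs the measurement \eqref{eq:measurement}. It sends the list $Z$ of outcomes if this list is admissible, and a fixed admissible list otherwise.
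\item The decoder $\tau^\star$ decodes an admissible list $\hat Z=(\hat\omega_j,\hat b_j)_j$ from $Y^n$, and performs the measurement $(\Psi_{\hat Z},\mathbb{I}-\Psi_{\hat Z})$. We say that it \emph{accepts} when it gets the first outcome.
\item If it accepts, it outputs $\mathsf{v}(s,m)$ on each block with a regular label $(s,m)$. All the other symbols, and all the symbols in case of rejection, are drawn i.i.d.\ from $\QQ_V$.
\end{itemize}

\subsection{Proof of \eqref{eq:honest}}

Under $\sigma^\star$, the matrix of the outcome $z$, multiplied by $2^{-\ell}$, equals $\PP(z|u^n)\Psi_z$, where $\PP(z|u^n)=\prod_j|\Theta_{\omega_j}|/|\Theta|^2$ for the possible outcomes. By \eqref{eq:born}, for every $\tau$, the output has distribution $\tr[\Psi_z\tau(\cdot|y^n)]$ given $(u^n,z,y^n)$. In particular,
\begin{align}
U^n-Z-V^n\quad\text{is a Markov chain for every }\tau.\label{eq:markov}
\end{align}
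Since $|\Theta_{\tilde u}|=|\Theta|/q$, the list $Z$ can be generated as follows. For each block, independently of everything else, draw a uniform seed $S$, a uniform $b$, and a coin that shows an audit with probability $1/q$. The label is $\tilde U$ in case of an audit, and $(S,M)$ otherwise, where $M=\mathsf{m}(S,\tilde U)$. We call $\bar V=\mathsf{v}(S,M)$ the ideal output of the block.

The sequence $\tilde U$ differs from the source block in an expected fraction $o(1)$ of the positions. Together with \eqref{eq:seeds}, this shows that, given that $T$ lies in any fixed block,
\begin{align}
(U_T,\bar V_T)\text{ has distribution }\QQ+o(1).\label{eq:ideal}
\end{align}
By Chebyshev's inequality, $Z$ is inadmissible with probability at most $q/L\leq1/q$. When $\hat Z=Z$, the decoder accepts with probability $\tr[\Psi_Z^2]=1$. Thus $V_T=\bar V_T$, unless $T$ lies in the remainder or in an audited block, or $\hat Z\neq Z$. These events have total probability at most $3/q+o(1)$, so $\|\QQ^{\sigma^\star,\tau^\star}-\QQ\|_1\leq6/q+o(1)$.

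\subsection{Proof of \eqref{eq:encoder}}

Let $f:\mc{U}\times\mc{V}\to[-1,1]$ and $h=\max_{\mu\in\mathbb{M}}\E_{\mu\QQ}[f]$. The set $\De(\QQ)$ is convex and compact. By $L^1$ duality, it suffices to show that, uniformly in $f$ and $\sigma$,
\begin{align}
\E_{\QQ^{\sigma,\tau^\star}}[f]\leq h+4/q+o(1).\label{eq:goal}
\end{align}
For $w\in\Delta(\mc{V})$, we write $f(u,w)=\sum_vw(v)f(u,v)$.

Fix $u^n$. Consider a block $j$, denote its source symbols by $u_1,\ldots,u_k$, and let $\eta_j$ be the $L^1$ distance from their type to $\PP_U$. We put
\begin{align}
h_j=\max_{\tilde u\in\mc{U}_k}\frac1k\sum_{t=1}^kf\big(u_t,w_t(\tilde u)\big).
\end{align}
The joint type of the block and of any $\tilde u\in\mc{U}_k$ is within $\eta_j+\|\QQ^k_U-\PP_U\|_1$ of some $\mu\in\mathbb{M}$, as one sees by coupling each marginal maximally with $\PP_U$. With \eqref{eq:seeds}, and since $\PP_U\otimes\PP_U\in\mathbb{M}$, we get
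\begin{align}
h_j\leq h+\eta_j+o(1),\qquad\frac1k\sum_{t=1}^kf(u_t,\QQ_V)\leq h+\eta_j.\label{eq:hj}
\end{align}

Let $f_t(v)=f(u_t,v)-h_j\in[-2,2]$, and define $\gamma_j:\Theta\to\mathbb{R}$ by
\begin{align}
\gamma_j(s,t,a)=\begin{cases}-(q-1)f_t(a)&\text{if }a\in\mc{V},\\[2pt]\dfrac{q-1}{q-|\mc{V}|}\displaystyle\sum_{v\in\mc{V}}f_t(v)&\text{if }a\notin\mc{V}.\end{cases}
\end{align}
Then $|\gamma_j|\leq2q$ because $q\geq2|\mc{V}|$, and $\sum_a\gamma_j(s,t,a)=0$ for all $(s,t)$. Hence the average $\bar\gamma_j(\omega)$ of $\gamma_j$ over the cell $\Theta_\omega$ is
\begin{align}
\bar\gamma_j(s,m)&=\frac1k\sum_{t=1}^kf\big(u_t,\mathsf{v}_t(s,m)\big)-h_j,\label{eq:regular}\\
\bar\gamma_j(\tilde u)&=(q-1)\bigg(h_j-\frac1k\sum_{t=1}^kf\big(u_t,w_t(\tilde u)\big)\bigg)\geq0.\label{eq:audit}
\end{align}
Let $A$ be the indicator that the decoder accepts. Given $(u^n,\hat Z,A)$, the expected average of $f$ over block $j$ is at most
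\begin{align}
h+\eta_j+o(1)+A\,\bar\gamma_j(\hat\omega_j).\label{eq:block}
\end{align}
For an accepted regular label, this follows from \eqref{eq:regular} and the first bound in \eqref{eq:hj}. Otherwise, it follows from \eqref{eq:audit} and the second bound in \eqref{eq:hj}.

It remains to bound the expectation of $A\,\Gamma(\hat Z)$, where $\Gamma(z)=\sum_j\bar\gamma_j(\omega_j)$. Take $\lambda=1/(2q\sqrt L)$, so that $2\lambda^2q^2L=\frac12$. Let $G_j$ be the diagonal matrix with entries $e^{\lambda\gamma_j}$, and $G=\bigotimes_jG_j$. Tensor products preserve inequalities between positive semidefinite matrices, so Lemma \ref{lemma:matrix} gives
\begin{align}
e^{\lambda\Gamma(z)}\Psi_z\preceq e^{1/2}G\quad\text{for every list }z,\qquad2^{-\ell}\tr G\leq e^{1/2}.
\end{align}
The matrix $G$ does not depend on $z$. Therefore, for every $\sigma$, including those that measure all the blocks jointly or do not send channel codewords,
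\begin{align}
\E\Big[A\,e^{\lambda\Gamma(\hat Z)}\,\Big|\,u^n\Big]&=\sum_{x^n,y^n}\mc{T}^{\otimes n}(y^n|x^n)\,2^{-\ell}\tr\Big[\sigma(x^n|u^n)\,e^{\lambda\Gamma(\hat z(y^n))}\Psi_{\hat z(y^n)}\Big]\\
&\leq e^{1/2}\,2^{-\ell}\sum_{x^n}\tr\big[\sigma(x^n|u^n)\,G\big]=e^{1/2}\,2^{-\ell}\tr G\leq e.
\end{align}
Since $x\leq e^{\lambda x-1}/\lambda$ for all real $x$, we obtain $\E[A\,\Gamma(\hat Z)|u^n]\leq2q\sqrt L$.

We now average \eqref{eq:block} over the blocks and over the source. We have $\E[\eta_j]=o(1)$, $k/n\leq1/L$, and $f\leq h+2$ on the remainder. Thus
\begin{align}
\E_{\QQ^{\sigma,\tau^\star}}[f]\leq h+\frac{2q}{\sqrt L}+\frac2{q^4}+o(1),
\end{align}
which implies \eqref{eq:goal} because $L\geq q^4$.

\subsection{Proof of \eqref{eq:decoder}}

Fix $\tau$, and condition on the event that $T$ lies in block $j$ and that this block is not audited. This event is independent of the source and of the seeds. Let $U^k$, $S$, $M$ be the variables of block $j$, and $W=(S,M,T)$. The source is i.i.d.\ and independent of $S$, so
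\begin{align}
I(U_T;W)\leq\frac1kI(U^k;S,M)\leq\frac1k\log|\mc{M}|\leq I_{\QQ}(U;V)+o(1).
\end{align}
The symbol $\bar V_T$ is a function of $W$, and $I(U_T;\bar V_T)=I_{\QQ}(U;V)+o(1)$ by \eqref{eq:ideal}. Hence $I(U_T;W|\bar V_T)=o(1)$.

The components of $Z$ other than $(S,M)$ are independent of $(U_T,W)$. By \eqref{eq:markov}, $U_T-W-V_T$ is a Markov chain, and so $I(U_T;V_T|\bar V_T)\leq I(U_T;W|\bar V_T)=o(1)$. By Pinsker's inequality and \eqref{eq:ideal}, the conditional distribution of $(U_T,V_T)$ is within $o(1)$ of $\QQ\kappa$, where $\kappa$ is the kernel from $\bar V_T$ to $V_T$.

These $L$ events have total probability at least $1-2/q$, and $\Dd(\QQ)$ is convex. Thus $\dist(\QQ^{\sigma^\star,\tau},\Dd(\QQ))\leq4/q+o(1)$. Since $q\geq7/\delta$, the three bounds \eqref{eq:honest}--\eqref{eq:decoder} hold for $n$ large, with $c=8q^4$.

\section{Proofs of Theorems \ref{theo:commitment} and \ref{theo:nash}}\label{app:games}

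Let $\bar d$ be an upper bound on $|\de|$ and $|\dd|$.

\begin{IEEEproof}[Proof of \eqref{eq:converseMD}]
Fix $\tau$. The set of optimal measurements for $u^n$ depends only on the equivalence classes of $u_1,\ldots,u_n$. We choose a best response $\sigma$ that depends only on these classes. Since the source is i.i.d., $\QQ^{\sigma,\tau}(\cdot|u)=\QQ^{\sigma,\tau}(\cdot|u')$ for $u\sim u'$. By part 1 of Theorem \ref{theo:simulation}, $\QQ^{\sigma,\tau}$ is truthful and belongs to $\Q_1$. It is thus feasible in \eqref{eq:solution}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:achievabilityMD}]
If $C=0$, a constant output attains $\Dent$. Assume that $C>0$ and let $\QQ$ solve \eqref{eq:solution}. We first make truthfulness strict. Let $g_u\in\mathbb{R}^{\mc{V}}$ be $\de(u,\cdot)$ minus its average over $\mc{V}$, so that $u\sim u'$ if and only if $g_u=g_{u'}$. For $\zeta>0$ small, $\QQ'(v|u)=1/|\mc{V}|-\zeta g_u(v)$ defines an element of $\Q_1$. There is $\zeta'>0$ such that, for all $\mu\in\mathbb{M}$,
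\begin{align}
\E_{\mu\QQ'}[\de]-\E_{\QQ'}[\de]=\frac\zeta2\sum_{u,u'}\mu(u,u')\|g_u-g_{u'}\|_2^2\geq\zeta'\mu(u\not\sim u').\label{eq:strict}
\end{align}
For $\alpha\in(0,1)$, the distribution $\QQ^\alpha=(1-\alpha)\QQ+\alpha\QQ'$ belongs to $\Q_1$ by convexity. We apply Theorem \ref{theo:simulation} to $\QQ^\alpha$ and $\delta$.

Let $\sigma\in\mathsf{BR}_{\mathsf{e}}(\tau^\star)$. By \eqref{eq:encoder}, $\|\QQ^{\sigma,\tau^\star}-\mu\QQ^\alpha\|_1\leq\delta$ for some $\mu$. As $\sigma$ does at least as well as $\sigma^\star$, \eqref{eq:honest} gives $\E_{\mu\QQ^\alpha}[\de]\leq\E_{\QQ^\alpha}[\de]+2\delta\bar d$. The truthfulness of $\QQ$ and \eqref{eq:strict} then yield $\alpha\zeta'\mu(u\not\sim u')\leq2\delta\bar d$. The rows of $\QQ^\alpha$ agree on equivalent symbols, so $\|\mu\QQ^\alpha-\QQ^\alpha\|_1\leq2\mu(u\not\sim u')$. Hence every best response satisfies
\begin{align}
\|\QQ^{\sigma,\tau^\star}-\QQ\|_1\leq\delta+\frac{4\delta\bar d}{\alpha\zeta'}+2\alpha.
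\end{align}
We conclude by choosing $\alpha$ small, and then $\delta$ small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{theo:nash}]
Part 1 of Theorem \ref{theo:simulation} gives \eqref{eq:converseNE}. The sets of distributions that define $\mc{E}^\varepsilon$ are compact and decrease to the one that defines $\mc{E}$. The latter contains a constant output that is optimal under the prior. Thus $d_{\mathsf{H}}(\mc{E}^\varepsilon,\mc{E})\to0$ as $\varepsilon\to0$.

Conversely, let $\QQ\in\Q_1$ be truthful and obedient. By \eqref{eq:honest}--\eqref{eq:decoder}, $(\sigma^\star,\tau^\star)$ is a $2\delta\bar d$-Nash equilibrium, and its distortions are within $\delta\bar d$ of those of $\QQ$. For every $\delta$, the condition $\ell_n\geq c\log n$ holds for $n$ large. So for each fixed $\varepsilon>0$, the distance from any point of $\mc{E}$ to $\mathsf{NE}^{n,\ell_n}_\varepsilon$ tends to zero. The convergence is uniform because $\mc{E}$ is compact, and \eqref{eq:limitNE} follows.
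\end{IEEEproof}

\section{Proof of Theorem \ref{theo:gap}}\label{app:gap}

\subsection{The games}

The source is uniform on a code $\mc{U}\subset\F_p^N$, whose words are written $u=(u(1),\ldots,u(N))$. An output $v=(i,a)\in[N]\times\F_p$ is a guess for one coordinate. For all $u\in\F_p^N$, we put
\begin{align}
g(u,v)=\phi\big(a-u(i)\big),\qquad\de(u,v)=1-g(u,v),\qquad\dd(u,v)=\begin{cases}0&\text{if }a=u(i),\\1&\text{otherwise,}\end{cases}
\end{align}
where $\phi(0)=\frac12$ and $\phi(x)=\max\big(0,1-2(x-1)/p\big)$ for $x=1,\ldots,p-1$. The encoder thus prefers the guess to be wrong by one. As before, $g(u,\cdot)$ is extended linearly to $\Delta(\mc{V})$.

The average of $\phi$ over $\F_p$ is $\frac1{2p}+\frac{(p+1)^2}{4p^2}\leq\frac13$. Moreover, $\phi(1)-\phi(0)=\frac12$ and $\phi(x+1)-\phi(x)\geq-2/p$ for all $x\in\F_p$. With $\one$ the all-ones word, this gives
\begin{align}
g(u-\one,v)\geq g(u,v)+\tfrac12\big(1-\dd(u,v)\big)-2/p.\label{eq:shift}
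\end{align}
The code is \emph{separated} if $\frac1N\sum_i\phi(u'(i)-u(i))<\frac12$ for all distinct $u,u'\in\mc{U}$. By Hoeffding's inequality, this inequality fails with probability at most $e^{-N/18}$ when $u'-u$ is uniform on $\F_p^N$. It always fails when $u'=u$.

For a separated code, let $\QQ(\cdot|u)$ be uniform on $\{(i,u(i))\}_{i\in[N]}$. Then $\E_{\QQ}[\dd]=0$, so $\QQ$ is obedient. The capacity of this kernel is at most $\log(Np)-\log N=\log p$. Each $u$ strictly prefers $\QQ(\cdot|u)$ to every other row, so $\QQ$ is truthful and no two symbols are equivalent. We mix $\QQ$, with weight $\min(1,C/\log p)$, and a constant output that is optimal under the prior. By convexity, the mixture is truthful, obedient and in $\Q_1$. This proves \eqref{eq:gapEnt} and the claim on $\mc{E}$.

For the lower bounds, fix $\tau$. For any $z^n\in(\F_p^N)^n$, let $\Phi(z^n)$ be the largest expectation of $\frac1n\sum_tg(z_t,V_t)$ that an encoder can obtain against $\tau$. We put
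\begin{align}
\Lambda=\E\big[\Phi(U^n-\one)\big]-\E\big[\Phi(U^n)\big],
\end{align}
where $\one$ is subtracted from every symbol. Let $\sigma$ be an $\varepsilon$-best response. An encoder with the sequence $U^n-\one$ can behave as $\sigma$ does with $U^n$. By \eqref{eq:shift}, $\Lambda\geq\frac12(1-\dd^{\,n}(\sigma,\tau))-2/p-\varepsilon$, i.e.
\begin{align}
\dd^{\,n}(\sigma,\tau)\geq1-4/p-2\varepsilon-2\Lambda.\label{eq:key}
\end{align}
With keys, we condition on the encoder's key and regard the decoder's key as private randomness. Then $\Phi$ is an average of functions of the same kind without keys. So it suffices to bound $\Lambda$ without keys. We do so by smoothing the maximum and replacing one symbol at a time, which is Lindeberg's method as used in \cite{Cha05}.

\subsection{Proof of \eqref{eq:gapOne}}

Let $N=\lceil54\ln J\rceil$ and $\beta=\frac13\ln J$. Draw $J$ independent uniform words $u^{(1)},\ldots,u^{(J)}$. With probability at least $1-J^2e^{-N/18}\geq1-1/J$, they are distinct and form a separated code.

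Let $\mc{F}$ be the class of the functions $F(z)=\ln\sum_i\pi_ie^{\beta g(z,w_i)}$ on $\F_p^N$, where $\pi$ is a finite probability vector and $w_i\in\Delta(\mc{V})$. The Rademacher average of a class is $\E\sup_F\frac1J\sum_j\epsilon_jF(u^{(j)})$, where the $\epsilon_j$ are independent uniform signs. We use four standard facts \cite[Ch.~26]{SB14}.
\begin{itemize}
\item It is at most $\sqrt{2\ln m/J}$ for a class of $m$ functions with values in $[0,1]$.
\item It is unchanged by taking the convex hull.
\item Composition with a scalar Lipschitz function multiplies it by at most the Lipschitz constant.
\item The expected supremum of the difference between empirical and true means, in either order, is at most twice the Rademacher average.
\end{itemize}
The class $\mc{F}$ is obtained from the $Np$ functions $g(\cdot,v)$ by a convex hull, the map $x\mapsto e^{\beta x}$ on $[0,1]$, a second convex hull, and the logarithm on $[1,+\infty)$. The words $u^{(j)}-\one$ are also independent and uniform. Therefore
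\begin{align}
\E\bigg[\sup_{F\in\mc{F}}\frac1J\sum_{j=1}^J\Big(F(u^{(j)}-\one)-F(u^{(j)})\Big)\bigg]\leq4\beta e^\beta\sqrt{\frac{2\ln(Np)}{J}},
\end{align}
which tends to zero as $J\to+\infty$. The supremum is nonnegative, since a uniform $w$ gives a constant $F$. By Markov's inequality, for $J$ large there is a separated code such that
\begin{align}
\E[F(U-\one)]\leq\E[F(U)]+1,\qquad\forall F\in\mc{F}.\label{eq:fool}
\end{align}
We fix such a code.

\emph{The case $\ell=0$.} Let $w_t(x^n)$ be the distribution of $V_t$ given the channel input $x^n$. Then $n\Phi(z^n)=\max_{x^n}\sum_tg(z_t,w_t(x^n))$. The function $\widetilde\Phi(z^n)=\ln\sum_{x^n}\exp\big(\beta\sum_tg(z_t,w_t(x^n))\big)$ satisfies
\begin{align}
n\beta\Phi\leq\widetilde\Phi\leq n\beta\Phi+n\ln|\mc{X}|.\label{eq:softmax}
\end{align}
As a function of one symbol $z_t$, it is a constant plus an element of $\mc{F}$. We replace $U_t$ by $U_t-\one$ for $t=1,\ldots,n$ in turn. By \eqref{eq:fool} and independence, each step increases $\E[\widetilde\Phi]$ by at most one. Hence
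\begin{align}
\Lambda\leq(1+\ln|\mc{X}|)/\beta.\label{eq:classical}
\end{align}

\emph{The case $\ell\leq\frac13\log n$.} For a matrix $\rho\succeq0$ of trace one, $\tr[\rho\,\tau(v^n|y^n)]$ is a classical decoding strategy. Let $\Phi_\rho$ be the corresponding function, to which \eqref{eq:classical} applies. Writing the matrices of a measurement as $2^\ell\pi_i\rho_i$ gives
\begin{align}
\Phi(z^n)=\sup\Big\{\sum_i\pi_i\Phi_{\rho_i}(z^n)\;\text{ s.t. }\;\sum_i\pi_i\rho_i=2^{-\ell}\mathbb{I}\Big\},\label{eq:splitting}
\end{align}
where the supremum is over finite convex combinations.

The map $\rho\mapsto\Phi_\rho(z^n)$ is 1-Lipschitz for the trace norm. The matrices $\rho$ lie in the unit ball of a real space of dimension $4^\ell\leq n^{2/3}$, so they admit a $1/n$-net with at most $(3n)^{n^{2/3}}$ points. Changing one symbol changes $\Phi_\rho$ by at most $1/n$. Thus, for $Z^n=U^n$ and for $Z^n=U^n-\one$, the variable $\Phi_\rho(Z^n)$ is sub-Gaussian with variance proxy $1/(4n)$, by the bounded differences inequality. Taking the maximum over the net gives
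\begin{align}
\E\Big[\sup_\rho\big|\Phi_\rho(Z^n)-\E[\Phi_\rho(Z^n)]\big|\Big]\leq\frac2n+\sqrt{\frac{\ln2+n^{2/3}\ln(3n)}{2n}}=:\frac{\delta_n}{4}.
\end{align}
So the expectation and the supremum in \eqref{eq:splitting} can be exchanged with an error of at most $\delta_n/4$, for each of the two sequences. Applying \eqref{eq:classical} to each $\rho_i$ gives $\Lambda\leq(1+\ln|\mc{X}|)/\beta+\delta_n/2$. With \eqref{eq:key}, this proves \eqref{eq:gapOne}.

\subsection{Proof of \eqref{eq:gapTwo}}

Choose an integer $K\geq1$ with $\tanh(\beta/2)^{K+1}\leq\tanh(1/4)$. Let $N=\lceil36r\ln p\rceil$, draw independent uniform vectors $a_1,\ldots,a_N\in\F_p^r$, and let $\mc{U}=\{(\xi\cdot a_i)_{i\in[N]}\}_{\xi\in\F_p^r}$. Each $\xi\neq0$ gives a uniform word. With probability at least $1-p^re^{-N/18}\geq1-p^{-r}$, the code thus has $p^r$ words and is separated. The probability that some $K$ of the vectors $a_i$ are linearly dependent is at most $N^Kp^{K-r}$. For $r$ large, we obtain a separated code such that any $K$ coordinates of $U$ are independent and uniform. The same then holds for $U-\one$.

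Against a fixed $\tau$, the encoder faces a finite decision tree. Each path contains $n$ decision nodes with $|\mc{X}|$ branches. The other internal nodes are chance nodes for the feedback messages, whose probabilities do not depend on $z^n$. Give each leaf the value $\beta\sum_tg(z_t,w_t)$, where $w_t$ is the distribution of $V_t$ given the inputs and the feedback along the path. Backward induction returns $n\beta\Phi(z^n)$. Let $\widetilde\Phi(z^n)$ be the result when each maximum is replaced by $\ln\sum\exp$. Then \eqref{eq:softmax} still holds.

Fix $t$ and all the symbols except $z_t$. Then $\widetilde\Phi=F(\beta g(z_t,\cdot))$, where $F(\gamma)$ is built from affine functions $c+\sum_vw(v)\gamma_v$, with $c\in\mathbb{R}$ and $w\in\Delta(\mc{V})$, by taking averages and $\ln\sum\exp$. Consider the set
\begin{align}
\big\{\gamma\in\mathbb{C}^{\mc{V}}\text{ s.t. }|\operatorname{Im}\gamma_v|<\pi/2\text{ for all }v\big\}.
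\end{align}
On this set, the affine functions are holomorphic with imaginary part in $(-\pi/2,\pi/2)$. Averages preserve this property. So does $\ln\sum\exp$, because the exponential maps the strip onto the open right half-plane, which is closed under addition. Thus $F$ has the same property. Since $0\leq g\leq1$, the function
\begin{align}
H(\lambda)=\E\Big[F\big(\lambda g(U-\one,\cdot)\big)-F\big(\lambda g(U,\cdot)\big)\Big]
\end{align}
is holomorphic for $|\operatorname{Im}\lambda|<\pi/2$, and $|\operatorname{Im}H|<\pi$.

The Taylor coefficient of order $j$ of $\lambda\mapsto F(\lambda g(z,\cdot))$ at zero is a sum of terms, each of which depends on at most $j$ coordinates of $z$. Hence $H$ vanishes at zero to order at least $K+1$. The function $\tanh$ maps the strip $|\operatorname{Im}x|<\pi/4$ conformally onto the unit disc. So $\tanh(H(\lambda)/4)$, as a function of $\tanh(\lambda/2)$, maps the disc into itself and vanishes at the origin to order at least $K+1$. The Schwarz lemma gives
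\begin{align}
\big|\tanh\big(H(\beta)/4\big)\big|\leq\tanh(\beta/2)^{K+1}\leq\tanh(1/4).
\end{align}
As $H(\beta)$ is real, $|H(\beta)|\leq1$. Each replacement of $U_t$ by $U_t-\one$ therefore increases $\E[\widetilde\Phi]$ by at most one, and \eqref{eq:classical} holds. With \eqref{eq:key}, this proves \eqref{eq:gapTwo}.

\end{document}
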